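# 95.78%-Effective Policies and the Exact Worst Case of Chen's Bound for a Two-Stage System with Discrete Units and Zero Upstream Leadtime

Claude

*Autonomous unpublished manuscript*

Chen (1999) found a 94%-effective policy for a two-stage serial system with unit Poisson demand, setup costs at both stages, and zero leadtime at the upper stage. He treated inventory as continuous and compared the policy with a lower bound $B^*$. We drop the continuous approximation and determine how much this comparison can deliver. The largest possible ratio of the optimal cost to the integer form of $B^*$ is exactly $1+1/(8+6\sqrt6)\approx1.0441$, and the best of at most five explicit policies always comes within this ratio. Thus the bound certifies 95.78% effectiveness in every instance, but it cannot always certify 96%. For policies with Chen's shipment structure, the exact ratio is $258/245$. As the lower stage's lot size grows, the worst ratio of the optimal cost to $B^*$ tends to $1.01505\ldots$. For assembly systems with no leadtimes and no backorders, the analogous ratio is exactly $24/23$.

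(*Multi-Echelon Inventory*; *Poisson Demand*; *Integer Lot Sizes*; *Tight Worst-Case Bounds*)

## 1. Introduction

Deterministic lot sizing has a standard route to a performance guarantee. One relaxes the coordination between stages, rounds the relaxed solution, and compares the two costs. In many networks this gives policies that are 94%-effective with a fixed base period and 98%-effective with a well-chosen one (Maxwell and Muckstadt 1985, Roundy 1985, 1986). The *effectiveness* of a policy is the optimal cost divided by the policy's cost.

Chen (1999) carried this method over to a stochastic two-stage system of the kind introduced by Clark and Scarf (1962). He obtained 94% and remarked that his argument did not reach 98%. His theorem needs a zero leadtime at the upper stage. It also replaces the integer problem, which he calls $\mathbf P_0$, by a continuous problem $\mathbf P$.

We keep the zero leadtime and study $\mathbf P_0$ itself. The distinction matters because a guarantee of this type is obtained by adjusting lot sizes by moderate percentages, and a lot of two units admits no such adjustment. For each class of policies below, we find the supremum over all instances of the best cost in the class divided by Chen's lower bound $B^*$.

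| Policies allowed | Exact worst ratio to $B^*$ | Certified effectiveness |
|---|---|---|
| Stage 1 keeps its own optimal parameters (unless the bound combines the stages) | $15/14$ | 93.33% |
| Chen's shipment structure, with all parameters optimized | $258/245$ | 94.96% |
| All policies | $1+1/(8+6\sqrt6)$ | 95.78% |
| All policies, zero leadtime at Stage 1 too | $24/23$ | 95.83% |
| All policies, in the limit of large Stage-1 lots | $(2^{1/4}+2^{-1/4})/2$ | 98.51% |

The third line is the main result, and the policies behind it are simple. Either Stage 1 keeps its preferred lot and Stage 2 adapts, or Stage 2 keeps its preferred lot and forwards it in one or two shipments. The worst case needs randomness: our extremal instance has mean leadtime demand $(\sqrt6-2)/4$.

The table describes the limits of the lower bound, since an optimal policy is of course 100%-effective. We also give limits relative to the true optimum. The first class can be only about 93.33%-effective, so the figure of 94% fails for it when units are discrete. The second class is at most 96.67%-effective in one instance, so no choice of its parameters reaches 98%.

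Two later guarantees are closest to ours, and both allow a positive upstream leadtime. Hu and Yang (2014) obtain parameter-dependent bounds, including $5/4$ for continuous quantities when the upstream lot is the larger one. Hu (2026) proves a tight factor of $\sqrt2$ for echelon $(R,nQ)$ policies with integer quantities. To our knowledge, that is the best previous constant for $\mathbf P_0$. The bound $B^*$ strengthens the induced-penalty bound of Chen and Zheng (1994). Unequal shipments also arise in deterministic systems with backlogging (Atkins and Sun 1995), and Williams (1982) questioned the optimality of integer-ratio lots in assembly systems.

Chen's proof rests on Zheng's (1992) insensitivity theorem, which fails for integers: raising a lot from one unit to two can multiply the cost by an arbitrary factor. We use bounds on the slopes of the cost functions instead. Each candidate policy that performs badly forces some part of $B^*$ to be large, and these parts add up.

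Section 2 describes the model, and §3 puts the lower bound in integer form. Sections 4 and 5 prove the guarantees, and §6 gives the matching examples. Section 7 treats large lots. Section 8 treats assembly systems.

## 2. Preliminaries

### 2.1. Model and Notation

Unit demands reach Stage 1 in a Poisson process of rate $\lambda$, and shortages are backlogged at cost rate $p>0$. Stage 1 is supplied by Stage 2 with a constant leadtime $L\ge0$. Stage 2 is supplied instantly from outside. Stage $i$ has setup cost $K_i>0$ and echelon holding cost rate $h_i>0$. All quantities are integers, and $C^{\rm opt}$ is the minimum long-run average cost. Write

$$k_i=\lambda K_i,\quad h=h_2,\quad P=p+h,\quad \alpha=p/P,\quad \mu=\lambda L,\quad \epsilon(u)=\tfrac12(u+u^{-1}).$$

With $D$ Poisson of mean $\mu$, let

$$G(y)=\mathrm E[h_1(y-D)^++P(D-y)^+],\qquad G_0(y)=G(y)+hy .$$

The function $G$ is convex. Its definition and Jensen's inequality give

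$$-P\le G(y+1)-G(y)\le h_1,\qquad G(y)\ge\max\{h_1(y-\mu),\,P(\mu-y)\}. \tag{1}$$

Direct calculation gives $G(1)=(h_1+P)e^{-\mu}+P(\mu-1)$ and $G(2)-G(1)=(h_1+P)(1+\mu)e^{-\mu}-P$. Eliminating the exponential yields the last of the following identities:

$$G(-1)=P(1+\mu),\qquad G(0)=P\mu,\qquad (1+\mu)G(1)=G(2)-G(1)+P\mu^2. \tag{2}$$

### 2.2. Existing Results

A *cycle* runs from one Stage-2 order to the next. It contains $n\ge1$ shipments to Stage 1, the first of which accompanies the order. Shipment $i$ raises Stage 1's inventory position from $\rho_{i-1}$ to $\sigma_i$, and demand then lowers it to $\rho_i$. Here $\rho_0=\rho_n$ and $\sigma_i>\max\{\rho_{i-1},\rho_i\}$. The last shipment empties Stage 2.

After shipment $i$, Stage 1's position $Y$ descends through the *segment* $I_i=\{\rho_i+1,\dots,\sigma_i\}$. Over the whole cycle, the system inventory level $X$ descends through an interval $J$ with

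$$\min J=\rho_n+1,\qquad \max J=\sigma_n+\sum_{i<n}|I_i| .$$

At each of these $|J|$ epochs, $Y\le X$. Define

$$Z=k_2+\sum_{y\in J}hy+\sum_{i=1}^n\Big(k_1+\sum_{y\in I_i}G(y)\Big).$$

Chen (1999, §2.2) shows, without any approximation, that repeating a cycle has long-run average cost $Z/|J|$, and that $C^{\rm opt}$ is the minimum of this ratio.

Call a cycle *uniform* if $\sigma_1=\dots=\sigma_n$ and $\rho_1=\dots=\rho_{n-1}$. This is the structure of Chen's four-parameter policies.

We also use a standard single-stage fact (see Federgruen and Zheng 1992). Let $k>0$, and let $g$ be convex on the integers and tend to infinity in both directions. The minimum of $(k+\sum_I g)/|I|$ over intervals $I$ is the number $c$ that solves $\sum_y(c-g(y))^+=k$. Indeed, $k+\sum_I(g-c)\ge0$ for every finite set $I$, with equality for $I=\{y:g(y)\le c\}$.

## 3. Lower Bound

### 3.1. Three Single-Stage Models

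The *Stage-1 model* has optimal cost $C$, where $\sum_y(C-G(y))^+=k_1$. Write

$$\{y:G(y)\le C\}=\{r+1,\dots,S\},\qquad Q=S-r .$$

For a finite set $I$, put $F(I)=k_1+\sum_{y\in I}(G(y)-C)\ge0$.

The induced penalty $G_{12}(y)$ equals $G(y)-C$ for $y\le r$ and zero otherwise. It is convex and nonincreasing. The *Stage-2 model* has cost function $\Gamma(y)=hy+C+G_{12}(y)$ and optimal cost $B$, where $\sum_y(B-\Gamma(y))^+=k_2$.

The *combined model* has optimal cost $C_0$, where $\sum_y(C_0-G_0(y))^+=k_1+k_2$. This is the cost of the best cycle with $n=1$.

### 3.2. The Bound in Integer Form

Stage 2's largest optimal order-up-to level exceeds $S$ exactly when $\Gamma(S+1)\le B$. Chen's bound is therefore

$$B^*=\begin{cases}B&\text{if }\Gamma(S+1)\le B,\\ C_0&\text{otherwise.}\end{cases}$$

His proof is for continuous quantities, so we verify the integer version.

**Lemma 1.** *Let $I_i^+=\{y\in I_i:y>r\}$. Every cycle satisfies*

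$$Z=k_2+\sum_{y\in J}(hy+C)+\sum_iF(I_i), \tag{3}$$

$$Z\ge k_2+\sum_{y\in J}\Gamma(y)+\sum_iF(I_i^+). \tag{4}$$

*The slack in (4) is the sum of $G_{12}(Y)-G_{12}(X)$ over the epochs of the cycle.*

**Proof.** Equation (3) holds because $\sum_i|I_i|=|J|$. Substitute $F(I_i)=F(I_i^+)+\sum_{I_i}G_{12}$ and use $Y\le X$. □

**Theorem 1** (integer form of Chen's Theorem 1). *We have $C^{\rm opt}\ge B^*$, with equality if $\Gamma(S+1)>B$.*

**Proof.** Inequality (4) gives $C^{\rm opt}\ge B$. Suppose that $c=\Gamma(S+1)>B$. Considering $y\le r$, $r<y\le S$ and $y>S$ in turn gives

$$(c-G_0(y))^+\ge(c-\Gamma(y))^++(C-G(y))^+ .$$

Summing over $y$ shows that $C_0\le c$. Hence $\Gamma(y)\ge C_0$ for $y>S$, while $\Gamma(y)\ge G_0(y)$ for $y\le S$. Drop the terms with $i<n$ from (4) to get

$$Z-C_0|J|\ge k_1+k_2+\sum_{I_n}(G_0-C_0)+\sum_{J\setminus I_n}(\Gamma-C_0)\ge k_1+k_2-\sum_y(C_0-G_0(y))^+=0.\qquad\square$$

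When $\Gamma(S+1)>B$, a uniform cycle with $n=1$ thus attains $B^*$. In §§4 and 5 we assume $\Gamma(S+1)\le B$, so that $B^*=B$.

## 4. A Class of Cyclic Policies

Define

$$x_1=Q-1+\frac{C-G(S)}{h_1},\qquad x_2=\frac{B-C}{h}-r-1,\qquad T=\lfloor x_2\rfloor+1,\qquad w=\mu-r-1 .$$

Then $Q-1\le x_1<Q\le x_2$, and

$$B=C+h(r+1)+hx_2. \tag{5}$$

For $j\ge0$ we have $\Gamma(r+1+j)-B=h(j-x_2)$. Hence $\{y:\Gamma(y)\le B\}=\{r+1-d,\dots,r+T\}$ for some integer $d\ge0$.

For positive integers $q_1,\dots,q_n$ with sum $N$, let $\pi(q_1,\dots,q_n)$ be the cycle with $\sigma_i=r+q_i$, with $\rho_i=r$ for $i<n$, and with $\rho_n=r-d$. Both stages keep their preferred reorder points. Put

$$E(q)=F(\{r+1,\dots,r+q\}),\qquad \delta(q,x)=\sum_{0\le j<q}(j-x)^++\sum_{j\ge q}(x-j)^+ .$$

Note that $E(Q)=0$, and that $\delta(q,x)=0$ when $q-1\le x\le q$. There is no slack in (4) for this cycle, so its average cost is

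$$B+\frac{h\,\delta(N,x_2)+\sum_iE(q_i)}{N+d}. \tag{6}$$

**Lemma 2.**

(a) $E(q)\le h_1\delta(q,x_1)$;

(b) $C\ge\max\{Pw,\ h_1(x_1-w)\}$;

(c) $p(d+1)\ge hx_2$;

(d) $B\ge\alpha C+hx_2\ge hx_2\big(1+w^+/(d+1)\big)$;

(e) $B\ge h_1(x_1-w)+h(x_2-w)$.

**Proof.** (a) By (1), $G(r+1+j)-C\le h_1(j-x_1)$ for $j\ge Q$, and $C-G(r+1+j)\le h_1(x_1-j)$ for $j<Q$. Add or remove these terms, starting from $E(Q)=0$.

(b) Apply (1) to $C\ge G(r+1)$ and to $C=G(S)+h_1(x_1-Q+1)$.

(c) Lowering the argument of $G_0$ by one raises its value by at most $p$. Therefore

$$B<G_0(r-d)\le G_0(r+1)+p(d+1)\le B-hx_2+p(d+1).$$

(d) By (5) and (b), $B\ge C-hw+hx_2\ge\alpha C+hx_2$. Also $\alpha C\ge pw^+$. Now apply (c).

(e) Combine (5), (b) and $r+1\ge-w$. □

We next bound $\delta$. Let $x\ge0$ and $z=x+\frac12$. Then $\sum_{0\le j<q}(j-x)=\frac12[(q-z)^2-z^2]$, and $\delta(q,x)$ is this sum minus its minimum over $q$. Thus

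$$\delta(q,x)\le\tfrac12(q-z)^2=qz\,[\epsilon(q/z)-1]. \tag{7}$$

Let $\beta=\epsilon(\sqrt2)-1<0.0607$. Then $\beta z\le x/14$ whenever $x\ge3$.

**Lemma 3.**

(a) *One of $N=Q\lfloor T/Q\rfloor$ and $N=Q\lceil T/Q\rceil$ satisfies $\delta(N,x_2)\le Nx_2/14$. If $T>2Q$, then 14 can be replaced by 23.*

(b) *If $Q\ge3$ and $N$ is an integer in $[Q,2Q]$, then*

$$\min\{\delta(N,x_1),\ \delta(\lfloor N/2\rfloor,x_1)+\delta(\lceil N/2\rceil,x_1)\}\le Nx_1/14 .$$

**Proof.** (a) Write $x=x_2$. If $Q$ divides $T$, then $\delta(T,x)=0$. Otherwise $Q\ge2$, and the two multiples enclose $z$ and have ratio at most 2. So (7) proves the claim for $x\ge3$.

If $x<3$, then $Q=2$. Use $\delta(2,x)=x-2$ for $x\le7/3$, and $\delta(4,x)=3-x$ for $x\ge7/3$.

If $T>2Q$, then $x\ge4$ and the ratio is at most $3/2$. The stronger claim follows from $\frac98[\epsilon(\sqrt{3/2})-1]<1/23$.

(b) Write $x=x_1$. The minimum is zero for $N=Q$ and $N=2Q$. Otherwise $z<N\le2z$. If $N\le\sqrt2z$, then (7) bounds the first entry by $\beta zN$. If $N>\sqrt2z$, it bounds the second entry by $\beta zN$, plus $\frac14$ when $N$ is odd.

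This settles even $N$ when $Q\ge4$. It also settles $x\ge5.6$, because then $N>\sqrt2z$ implies $N\ge9$ and $N(x/14-\beta z)>\frac14$.

If $N=2Q-1$, the second entry is $x-Q+1\le x/Q\le Nx/14$. If $N=Q+1$ and $Q\ge4$, the first entry is $Q-x\le1\le Nx/14$. Three cases remain:

- For $(Q,N)=(3,4)$, we have $\min\{3-x,\,2x-4\}\le2x/7$, with the switch at $x=7/3$.
- For $(Q,N)=(5,7)$, we have $\min\{11-2x,\,3x-11\}\le x/2$, with the switch at $x=22/5$.
- For $(Q,N)=(6,9)$ and $x<5.6$, the second entry is $3x-14\le9x/14$. □

**Corollary 1.** *Some policy $\pi(Q,\dots,Q)$ costs at most $\frac{15}{14}B$.*

**Proof.** Combine (6), Lemma 3(a) and $hx_2\le B$. □

## 5. 95.78%-Effective Policies

Consider five candidates:

1. $\pi(Q,\dots,Q)$ with $\lfloor T/Q\rfloor$ shipments;
2. $\pi(Q,\dots,Q)$ with $\lceil T/Q\rceil$ shipments;
3. $\pi(T)$;
4. $\pi(\lfloor T/2\rfloor,\lceil T/2\rceil)$;
5. Candidate 1 with $\rho_n$ lowered by one.

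**Theorem 2.** *Let $\kappa=8+6\sqrt6$. The best candidate costs at most $(1+1/\kappa)B$. If $L=0$, it costs at most $\frac{24}{23}B$.*

**Proof.** Suppose the best candidate costs more than $B$. Scale all cost parameters so that it costs $B+1$. This does not change $r,Q,T,d,x_1,x_2$ or $w$. By (6), each of the first four candidates satisfies

$$h\,\delta(N,x_2)+\sum_iE(q_i)\ge N+d. \tag{8}$$

Since $\kappa<23$, it suffices to assume $B<23$ and deduce that $B\ge\kappa$ and $L>0$.

By (8), $Q$ does not divide $T$. If $T>2Q$, Lemmas 3(a) and 2(d) give $B\ge hx_2\ge23$. Hence $2\le Q<T<2Q$. Put $t=d/(2Q)$ and $m=1+t$. The same lemmas give

$$hx_2\ge14m,\qquad B\ge14m\Big(1+\frac{w}{d+1}\Big). \tag{9}$$

If $Q\le4$ and $w\ge1$, the last expression is at least

$$\frac{14}{8}\Big(8+(d+1)+\frac7{d+1}\Big)\ge14+\frac72\sqrt7>23 .$$

Since $r+1\ge-w$ and $r$ is an integer, we conclude that

$$Q\le4\quad\Longrightarrow\quad w<1\ \text{ and }\ r\ge-1. \tag{10}$$

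*Case 1: $Q\ge3$.* Apply (8) to Candidates 3 and 4. Lemmas 2(a) and 3(b) give $h_1x_1\ge14m$. Lemma 2(e) then forces $w>0$. It also gives $B\ge28m(1-w/(Q-1))$, because $x_1,x_2\ge Q-1$. (This is trivial if the right side is negative.) Together with (9) and $B<23$, we obtain

$$(Q-1)\big(t+\tfrac5{28}\big)<mw<(2Qt+1)\big(\tfrac9{14}-t\big).$$

The outer inequality rearranges to $Q(2t^2-\frac27t+\frac5{28})<\frac{23}{28}$. The quadratic is at least $33/196$, so $Q\le4$.

Now (5), (10), Lemma 2(b) and $x_1\ge2$ give

$$B\ge h_1(x_1-w)+hx_2\ge14m(2-w/2).$$

If $d=0$, then $w<9/14$ by (9), so $B>23$. If $d\ge1$, then $m\ge9/8$ and $w<1$, so again $B>23$. This case is impossible.

*Case 2: $Q=2$ and $T=3$.* The four inequalities (8) read

$$h(x_2-2)\ge2+d,\quad h(3-x_2)\ge4+d,\quad G(S+1)-C\ge3+d,\quad C-G(S)\ge3+d .$$

The first two give $h\ge6+2d$ and $hx_2\ge14+5d$. By (5) and (10),

$$B\ge17+6d+6(r+1)+G(S).$$

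Thus $d=0$, $r=-1$ and $S=1$. Moreover, $B\ge17+G(1)$ and $G(2)-G(1)\ge6$.

Candidate 5 adds to Candidate 1 a single epoch, of cost $G_0(-1)=P(1+\mu)-h$. Its average cost is at least $B+1$, so

$$h(x_2-2)+P(1+\mu)-h-B\ge3 .$$

Adding $h(3-x_2)\ge4$ yields

$$P(1+\mu)\ge B+7. \tag{11}$$

Let $\nu=\mu/(1+\mu)$. By (2) and (11), $G(1)\ge6(1-\nu)+(B+7)\nu^2$. Consequently

$$B\ge23-6\nu+(B+7)\nu^2\ge23-\frac9{B+7}.$$

The first inequality shows that $L>0$. The outer inequality gives $B^2-16B-152\ge0$, and hence $B\ge\kappa$. □

Candidate 4 need not be uniform. The next theorem shows what can be guaranteed within Chen's structure.

**Theorem 3.** *The best uniform cycle costs at most $\frac{258}{245}B$.*

**Proof.** Scale so that the best uniform cycle costs $B+1$. We must show $B\ge245/13$, so assume $B<19$. Candidates 1, 2, 3 and 5 are uniform. As before, $2\le Q<T<2Q$, and (9) and (10) hold.

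*Case 1: $Q\ge3$.* We choose an even $N\in[Q,2Q]$ with $h\delta(N,x_2)\le N/2$. If $T$ is even, take $N=T$. If $T$ is odd, then $T\ge5$, $x_2\ge4$ and $\delta(T-1,x_2)+\delta(T+1,x_2)=1$. So one of $N=T\pm1$ satisfies

$$h\delta(N,x_2)/N\le h/(2T)\le hx_2/40<1/2 .$$

Both $\pi(N)$ and $\pi(N/2,N/2)$ are uniform and therefore satisfy (8). Lemmas 2(a) and 3(b) give $h_1x_1\ge14(m-\frac12)\ge7m$. The argument of Theorem 2 now yields $w>0$ and

$$(Q-1)\big(t+\tfrac2{21}\big)<mw<(2Qt+1)\big(\tfrac5{14}-t\big).$$

Hence $Q(2t^2+\frac27t+\frac2{21})<\frac{19}{42}$, so $Q\le4$. By (5), (10) and Lemma 2(b), $B\ge14m+7m(1-w/2)$. This exceeds 19 if $d=0$, where $w<5/14$. It also exceeds 19 if $d\ge1$, where $m\ge9/8$ and $w<1$. This case is impossible.

*Case 2: $Q=2$ and $T=3$.* Replace Candidate 4 by $\pi(1,1,1)$, which gives $C-G(S)\ge1$. Then $B\ge15+5d+6(r+1)+G(S)$, so $d=0$ and $r=-1$. Inequality (11) still holds, and $G(2)-G(1)\ge4$. By (2),

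$$B\ge19-4\nu+(B+7)\nu^2. \tag{12}$$

The uniform cycle with $I_1=\{1\}$ and $I_2=\{0,1\}$ costs $B+(C-P\mu)/3$. Hence $C\ge3+P\mu$, and $B\ge14+C\ge17+(B+7)\nu$. It follows that

$$\nu\le\frac{B-17}{B+7}<\frac2{B+7}.$$

The right side of (12) decreases in $\nu$ on this range. Substituting the upper limit gives $(B-19)(B+7)\ge(B-17)(B-21)$, that is, $B\ge245/13$. □

## 6. Worst-Case Examples

In Examples 1–4 below, take

$$h=6,\qquad k_2=24,\qquad p=P-6,\qquad h_1=\frac{(P+g+3)e^{\mu}}{1+\mu}-P>0 .$$

This choice of $h_1$ makes $G(2)-G(1)=g+3$.

| Example | $g$ | $\mu$ | $P$ | $k_1$ | $C$ | $B$ |
|---|---|---|---|---|---|---|
| 1 | 3 | $(\sqrt6-2)/4$ | $12+6\sqrt6$ | $6\sqrt6-6$ | $6\sqrt6-6$ | $8+6\sqrt6$ |
| 2 | 3 | 0 | 30 | 12 | 9 | 23 |
| 3 | 1 | $1/13$ | 24 | 4 | $63/13$ | $245/13$ |
| 4 | 1 | 0 | 26 | 6 | 5 | 19 |

To verify the last two columns, note that in every row (2) gives

$$G(-1)=C+21,\quad G(0)\le C-3,\quad G(1)=C-g,\quad G(2)=C+3,\quad k_1=2C-G(0)-G(1).$$

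So $C$ is the Stage-1 optimum, with $r=-1$ and $S=1$. Further, $\Gamma(y)=C+6y$ for $y\ge0$ and $\Gamma(y)\ge C+15$ for $y<0$. Since $14+8+2=k_2$, we have $B^*=B=C+14$. Stage 1 prefers lots of two, and Stage 2 prefers lots of three.

**Theorem 4.** *In Examples 1 and 2, every policy costs at least $B^*+1$. In Examples 3 and 4, every uniform cycle costs at least $B^*+1$. Hence the constants in Theorems 2 and 3 are attained.*

**Proof.** Suppose a cycle costs less than $B+1$. By (4),

$$0>Z-(B+1)|J|\ge\Big[24+\sum_{y\in J}(\Gamma(y)-C-15)\Big]+\sum_iF(I_i^+). \tag{13}$$

The only negative summands in the bracket are $-15,-9,-3$, at $y=0,1,2$. The summand at $y=3$ is $3$. So the bracket is at least $-3$, and it is nonnegative unless $\max J=2$. Therefore

$$\sigma_n+\sum_{i<n}|I_i|=2,\qquad \sum_iF(I_i^+)<3. \tag{14}$$

Start from $F(\{0,1\})=0$. Omitting level 0 adds at least 3, and so does including any level above 1. Omitting level 1 adds $g$. Hence every segment contains 0, and every $\sigma_i$ is 0 or 1.

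Suppose every $\sigma_i$ equals 1. Then every $|I_i|\ge2$, so the first expression in (14) is either 1 or at least 3. This contradiction settles $g=3$, where $\sigma_i=0$ is excluded.

For $g=1$ and a uniform cycle, the remaining possibility is that every $\sigma_i$ equals 0. Then (14) forces $n=2$ and $I_1=\{-1,0\}$. One epoch has $Y=-1$ and $X=1$, so (4) has slack at least 21. This contradicts $Z<(B+1)|J|$. □

**Remarks.**

(1) In Example 4, $\pi(2,1)$ costs $19\frac13$, while every uniform cycle costs at least 20. Uniform cycles are thus at most $29/30$-effective there, relative to the true optimum.

(2) Take $L=0$, $h=6$, $k_2=p=24$, $h_1=\eta$ and $k_1=2\eta$, with $\eta>0$ small. Then $(r,Q)=(-1,2)$ and $B=14+3\eta/2$. If Stage 1 keeps these parameters, $\max J$ is odd. The bracket in (13) is then nonnegative, so the cost is at least $B+1$, whatever Stage 2's reorder point. But $\pi(3)$ costs $B+\eta/6$. Letting $\eta\to0$ shows that Corollary 1 is tight, even relative to the true optimum.

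## 7. Large Lots

The examples above have small lots. Let $\gamma=\epsilon(2^{1/4})-1=0.01505\ldots$.

**Theorem 5.** *Every instance satisfies*

$$C^{\rm opt}\le\Big(1+\gamma+\frac1{2Q}\Big)B^* .$$

*There are instances with $Q\to\infty$ and $C^{\rm opt}/B^*\to1+\gamma$.*

**Proof.** Theorems 1 and 2 give the inequality unless $\Gamma(S+1)\le B$ and $Q\ge18$, which we now assume.

*Construction.* Choose an integer $n\ge1$ with $nQ/T\in[2^{-1/2},2^{1/2}]$. Let $v=\sqrt{nQ/T}$ and $u=1/v$, so that $nuQ=vT$. Put

$$H=\frac{h_1P}{h_1+P},\qquad \Delta_1=(u-1)Q,\qquad \Delta_2=(v-1)T,$$

$$a=\frac{H\Delta_1}{h_1},\qquad b=\frac{H\Delta_1}{P},\qquad c=b+\frac{h\Delta_2}{p},\qquad s=\Delta_2-b .$$

Then $a+b=\Delta_1$ and $s=nQ-T+na+(n-1)b$.

Let $\omega$ be uniform on $[0,1)$. List $n$ copies of $a$ and $n-1$ copies of $b$. Replace each partial sum $\xi$ by $\lfloor\xi+\omega\rfloor$, and take differences to obtain integers $a_i$ and $b_i$. Let $c'=\lfloor c+\omega\rfloor$ and $s'=nQ-T+\sum a_i+\sum b_i$. Each of $a_i,b_i,c',s'$ is the floor or ceiling of its target $a,b,c,s$, and has that target as its mean.

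Use the cycle with $\sigma_i=S+a_i$, with $\rho_i=r-b_i$ for $i<n$, and with $\rho_n=r-d-c'$. Then $\max J=r+T+s'$. Lemma 2(c) gives $d+1\ge h(T-1)/p$, so $d+c\ge b-1$. Every $\sigma_i-\rho_j$ therefore exceeds $uQ-3>0$, and the cycle is feasible. The same inequality gives

$$\mathrm E|J|=T+d+\Delta_2/\alpha\ge(vT-1)/\alpha .$$

*Cost.* By (3), $Z-B|J|$ is a sum of separate functions of $a_i,b_i,s',c'$, and this sum vanishes when all the arguments are set to zero.

Changing $a_i$ or $b_i$ adds or removes terms $G(y)-C$. Changing $s'$ does so for $hy+C-B$, and changing $c'$ does so for $G_0(y)-B$. In each case the change starts at a place where the summand changes sign. By (1), an integer offset $j$ costs at most $|j|(|j|+1)/2$ times $h_1$, $P$, $h$ or $p$, respectively.

If $j$ is a rounding of $\xi$ with mean $\xi$, then $\mathrm E|j|=|\xi|$ and $\operatorname{Var}j\le|\xi|$. So the mean of $|j|(|j|+1)/2$ is at most $\xi^2/2+|\xi|$. Our choices give

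$$nh_1a^2+(n-1)Pb^2+hs^2+pc^2=nH\Delta_1^2+h\Delta_2^2/\alpha,$$

$$nh_1|a|+(n-1)P|b|+h|s|+p|c|\le2nH|\Delta_1|+2h|\Delta_2| .$$

Some realization of the cycle costs at most $\mathrm EZ/\mathrm E|J|$. Since $u,v\in[2^{-1/4},2^{1/4}]$ and $vT=nuQ$,

$$C^{\rm opt}-B\le\frac{\alpha nH(\Delta_1^2/2+2|\Delta_1|)+h(\Delta_2^2/2+2|\Delta_2|)}{vT-1}\le\frac{(\gamma+0.38/Q)(\alpha HQ+hT)}{1-1.19/Q}.$$

Lemma 2(b) gives $C\ge H(Q-1)$, so Lemma 2(d) gives $B\ge(1-1/Q)(\alpha HQ+hT)$. Thus

$$\frac{C^{\rm opt}-B}{B}\le\frac{\gamma Q+0.38}{Q-2.19}\le\gamma+\frac1{2Q}.$$

*Tightness.* For an integer $M$, take $L=0$, $h_1=1/M$, $k_1=M/2$, $h=1/(\sqrt2M)$ and $k_2=M/\sqrt2$.

For $p\ge h$, each epoch costs at least $h|X|$. Cycles of average cost at most 3 therefore have length bounded independently of $p$. An epoch with $Y<0$ costs at least $p$. We can thus choose $p=p(M)$ so large that these cycles have no backorders, and that $r=-1$ and $d=0$.

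Then $Q=M$, and $B^*=B\to2$ as $M\to\infty$. By convexity, a cycle with no backorders and $n$ shipments costs at least

$$\epsilon\Big(\frac{|J|}{nM}\Big)+\epsilon\Big(\frac{|J|}{\sqrt2M}\Big)-\frac1M .$$

The two arguments differ by a factor of at least $\sqrt2$. Since $\epsilon(e^\theta)=\cosh\theta$ is even and convex, this cost is at least $2(1+\gamma)-1/M$. □

**Remarks.**

(1) The bound $B^*$ does certify 98% whenever $Q\ge94$.

(2) In Chen's continuous problem $\mathbf P$, no rounding is needed. Let $r-d$ and $r+T$ be Stage 2's optimal reorder point and order-up-to level. The estimates become $pd\ge hT$ and $B\ge\alpha HQ+hT$, and an offset $\xi$ costs at most its slope times $\xi^2/2$. The same calculation gives a uniform cycle of cost at most $(1+\gamma)B^*$. So the 98% bound that Chen left open holds for $\mathbf P$, although Theorem 4 rules it out for $\mathbf P_0$.

## 8. Assembly Systems

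Consider an assembly tree in which Stage 1 faces unit Poisson demand and every other stage supplies exactly one stage. Each end item needs one unit from every stage. Serial systems are a special case. **In this section all leadtimes are zero and backorders are prohibited.** An order placed at a demand epoch may serve that demand, and all $k_i$ and $h_i$ are positive.

Postponing orders shows that we may restrict attention to policies that order only at demand epochs, and in which a stage orders only when the stage it supplies does. Start empty, and let $f_i$ be Stage $i$'s expected number of orders per demand over a fixed number of demands.

Stage $i$'s echelon stock visits each level at most once per order; Hu (2026) uses the same count. Its mean is therefore at least $\phi(f_i)$, where $\phi(f)=\sum_{j\ge1}(1-jf)^+$. Every policy thus has long-run average cost at least

$$B_A=\min\Big\{\sum_i\big(k_if_i+h_i\phi(f_i)\big):\ f>0,\ \ f_j\le f_i\text{ if }j\text{ supplies }i\Big\}.$$

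This is a discrete form of the relaxation of Maxwell and Muckstadt (1985) and Roundy (1986). We borrow their grouping of stages, and Roundy's idea of averaging over different rounding grids.

**Theorem 6.** *For every such tree with at least two stages, the supremum of $C^{\rm opt}/B_A$ over the cost parameters is $24/23$.*

**Proof.** Group the stages that share a value of $f_i$ in a minimizer. For a group, let $k$ and $\bar h$ be the sums of its setup and holding coefficients. Define $x$ by $k=\bar h\sum_{j\ge0}(x-j)^+$, and let $z=x+\frac12$. Ordering lots of size $q$ costs the group

$$k/q+\bar h(q-1)/2=\bar hx+\bar h\,\delta(q,x)/q .$$

The function $\phi$ is convex and piecewise linear, with breakpoints $\phi(1/q)=(q-1)/2$. Hence $\min_f\,[kf+\bar h\phi(f)]=\bar hx$.

A group's common frequency can be perturbed feasibly in either direction, so it attains this minimum. Thus $B_A=\sum\bar hx$, summed over the groups. Moreover, a group with a strictly smaller frequency has a weakly larger $k/\bar h$, and hence a weakly larger $x$.

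Define two policies by the following lot sizes.

| Range of $x$ | Policy I | Policy II |
|---|---|---|
| $(0,1]$ | 1 | 1 |
| $(1,3/2]$ | 2 | 2 and 1 alternately |
| $(3/2,7/3]$ | 2 | 3 |
| $(7/3,3]$ | 4 | 3 |
| $(3,\infty)$ | the number $2^j$ in $[z/\sqrt2,\sqrt2z)$ | the number $3\cdot2^j$ in $[z/\sqrt2,\sqrt2z)$ |

All stages start with the first demand, and each lot is ordered when its first unit is demanded. In either column, a larger $x$ gives a subset of the order epochs. Both policies are therefore feasible.

Write a group's costs under the two policies as $\bar h(x+\ell_{\rm I})$ and $\bar h(x+\ell_{\rm II})$. We claim that

$$14\,\ell_{\rm I}+9\,\ell_{\rm II}\le x. \tag{15}$$

- For $x\le1$, both terms vanish.
- For $1<x\le2$, $\ell_{\rm I}=0$ and $\ell_{\rm II}=\min\{x-1,2-x\}/3\le x/9$.
- For $2<x\le3$, $\ell_{\rm II}=0$ and $\ell_{\rm I}=\min\{(x-2)/2,(3-x)/4\}\le x/14$.
- For $3<x\le4$, $\ell_{\rm I}=0$ and $\ell_{\rm II}\le\beta z\le x/14$.

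For $x>4$, let $q_{\rm I}$ and $q_{\rm II}$ be the two lot sizes. By (7), the left side of (15) is at most $z$ times

$$14[\epsilon(q_{\rm I}/z)-1]+9[\epsilon(q_{\rm II}/z)-1].$$

This expression is convex in $z$ between the points at which a lot size changes. At those points one bracket equals $\beta$, and the other equals $\epsilon(3/\sqrt8)-1<0.0018$. So the expression is below $0.87$, and $0.87z<x$. This proves (15).

Average the two policies' costs with weights $14/23$ and $9/23$. By (15), the cheaper policy costs at most $\frac{24}{23}B_A$.

For tightness, give Stage 1 and one of its suppliers the setup and holding costs of Example 2, and let all other costs tend to zero. Then $B_A\to23$, while $C^{\rm opt}\ge24$ by Theorem 4. □

**Remark.** We have not determined the exact ratio for three or more stages with backorders. The exact worst-case effectiveness of uniform cycles relative to the true optimum also remains open; by §§5 and 6, it lies between $245/258$ and $29/30$.
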